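# The Limits of Adaptive Noise in Differentially Private Empirical Risk Minimization: A Tight Log-Squared Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wang, Cristali, Gu and Willett (2021) improved the utility bound of differentially private SGD by matching the noise to the stepsize, and asked about choosing the noise on the fly and about momentum. We determine how far such tuning can go on smooth convex losses. Let $\nu$ be the mean squared error of one gradient released with the whole privacy budget, and let $\kappa$ be the smoothness times the initial gap, divided by $\nu$. We construct one convex loss, in dimension $O(\log\kappa)$, on which with probability $9/10$ every iterate has squared gradient norm $\Omega(\nu\log^2\kappa)$. This holds for every rule that chooses the noise levels, and stepsizes up to the inverse smoothness, during the run. In high dimension it also holds with momentum and for every weighted average of the iterates. A schedule fixed in advance attains the bound.

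## 1 Introduction

Models trained on personal records can reveal those records. The usual protection is differentially private stochastic gradient descent, or DP-SGD (Bassily et al., 2014; Abadi et al., 2016). Given the empirical risk $F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta)$ on $\mathbb R^d$, it runs

$$\theta_{t+1}=\theta_t-\eta_t(g_t+\sigma_tZ_t),\qquad Z_t\sim\mathcal N(0,I_d),\qquad t=0,\dots,T-1, \tag{1}$$

where $g_t$ is a minibatch gradient at $\theta_t$. Privacy accounting imposes a budget of the form

$$\sum_{t<T}\frac1{d\sigma_t^2}\le\frac1\nu, \tag{2}$$

where $\nu$ is proportional to $d/n^2$ (see Section 2). Utility is measured by $\min_t\mathbb E\|\nabla F(\theta_t)\|^2$.

Suppose the losses are $L$-smooth with gradients bounded by $G$, and the initial gap is $D$. Wu et al. (2021) bound the utility, for convex and nonconvex losses alike, by

$$\frac1S\Big(D+\frac L2\sum_{t<T}\eta_t^2(G^2+d\sigma_t^2)\Big),\qquad S=\sum_{t<T}\eta_t. \tag{3}$$

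Their method, ADP-SGD, minimizes (3) subject to (2) by taking $\sigma_t^2\propto1/\eta_t$. For $\eta_t\propto1/\sqrt{1+t}$, this saves a factor $\log T$ in the privacy term over constant noise. They leave open noise that is updated on the fly, as AdaGrad stepsizes are, and the extension to momentum.

Minimizing an upper bound does not show what other schedules could achieve. We therefore ask: *how small can any rule for choosing the stepsizes and the noise make the gradient?*

**Contribution.** We answer this up to constant factors for convex losses. For this summary, suppose $LD\le G^2$ and write $\kappa=LD/\nu$.

- We construct a convex loss on which, with probability $9/10$, all iterates of (1) satisfy $\|\nabla F(\theta_t)\|^2=\Omega(\nu\log^2\kappa)$ (Theorem 4.1). The same loss defeats every on-the-fly rule with $\eta_t\le1/L$, even one that knows the loss. The noise is the algorithm's own isotropic Gaussian noise.
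- In high dimension, the bound holds with momentum, for schedules that see the noise in advance, and on the whole convex hull of the iterates (Theorem 4.2). On quadratics, by contrast, averaging removes both logarithms.
- The bound is tight. With full batches and any given stepsizes, the best noise schedule has worst-case utility $\Theta(D/S+\nu\log^2\kappa)$ (Corollary 4.4). The ADP rule has utility $\Omega(\nu\sqrt\kappa)$ (Proposition 5.1). So the convex guarantee of Wu et al. can be improved polynomially, down to this rate and no further.

The closest earlier lower bounds are $\Omega(\nu)$ for all private algorithms (Arora et al., 2023), and one logarithm for general stochastic first-order methods under a specially designed oracle (Foster et al., 2019).

**Notation.** The norm $\|\cdot\|$ is Euclidean, and inequalities between vectors are coordinatewise. The letter $C$ denotes absolute constants that may change between lines. We do not optimize constants.

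## 2 Preliminaries

**Assumption 2.1.** Each $f_i$ has $L$-Lipschitz gradient and satisfies $\|\nabla f_i\|\le G$. The risk $F$ is convex, and $F(\theta_0)-\inf F\le D$.

An *instance* is a collection of losses satisfying Assumption 2.1. Throughout,

$$\kappa=\min\{LD,G^2\}/\nu .$$

Our proofs use privacy only through (2), which covers the following two calibrations.

- Theorem 4.1 of Wu et al. (2021) calibrates subsampled gradients for $(\varepsilon,\delta)$-differential privacy. Its condition is (2) with $\nu=(16G)^2dB_\delta/(n\varepsilon)^2$, where $B_\delta$ is their logarithmic factor.
- With full batches, (2) with $\nu=2G^2d/(n^2\rho)$ gives $\rho$-zero-concentrated differential privacy, or $\rho$-zCDP (Bun and Steinke, 2016). This remains true when $\eta_t$ and $\sigma_t$ are computed from earlier releases (Feldman and Zrnic, 2021). For a fixed schedule with all iterates released, linear losses show that the condition is also necessary.

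## 3 Algorithms with adaptive noise

**Definition 3.1 (On-the-fly schedule).** An on-the-fly schedule chooses $\eta_t\in(0,1/L]$ and $\sigma_t>0$, or stops, before $Z_t$ is drawn. It may use the losses, the past and its own randomness. It must satisfy (2) almost surely.

The choice itself is not required to be private, which only strengthens a lower bound.

**Definition 3.2 (Momentum).** Let $\gamma_t\in[L\eta_t,1]$ and $\tilde\theta_0=\theta_0$. The method with momentum is

$$\tilde\theta_{t+1}=\tilde\theta_t-\eta_t(g_t+\sigma_tZ_t),\qquad\theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_t\tilde\theta_{t+1}, \tag{4}$$

where $g_t$ is still evaluated at $\theta_t$.

Taking $\gamma_t=1$ gives (1). A constant $\gamma_t=\gamma$ gives the heavy-ball method with momentum $1-\gamma$ and stepsize $\gamma\eta_t$ (Sebbouh et al., 2021).

## 4 Theoretical results

In the next two theorems, $A$ is a sufficiently large absolute constant, and $K\ge1$ is any integer with $16^K\le\kappa$. The strongest choice is $K=\lfloor\log_{16}\kappa\rfloor$.

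**Theorem 4.1 (Lower bound for on-the-fly schedules).** Let $d\ge16K$. There is an instance such that, for every on-the-fly schedule, with probability at least $9/10$ the iterates of (1) satisfy

$$\|\nabla F(\theta_t)\|^2\ge\frac{\nu K^2}{2A^2}\qquad\text{for all }t.$$

**Theorem 4.2 (Lower bound with momentum and averaging).** Let $T\ge1$ and $d\ge600K(T+K)$. For the same instance, the following holds with probability at least $9/10$ over $Z_0,\dots,Z_{T-1}$. Simultaneously for all positive $\eta_t,\sigma_t$ and $\gamma_t\in[L\eta_t,1]$ satisfying (2), the iterates of (4) satisfy

$$\|\nabla F(\bar\theta)\|^2\ge\frac{\nu K^2}{2A^2}\qquad\text{for all }\bar\theta\in\operatorname{conv}\{\theta_0,\dots,\theta_T\}.$$

The instance is built in Appendix A, and the theorems are proved in Appendix B.

**Idea of the construction.** Work in rescaled units, and write $\theta=(x,z_0,\dots,z_{K-1})$. We cut a quadratic bowl in $x$ into $K$ dyadic shells. We then replace shell $k$ by a smoothed maximum of that shell and $\|z_k\|/\sqrt K$.

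Block $z_k$ feels no gradient until $\|x\|$ falls to about $2^k$. It must then travel a distance of about $4^k\sqrt K$ at speed $1/\sqrt K$, which takes total stepsize $4^kK$. Holding $\|x\|$ near $2^k$ against the noise costs about $4^{-k}$ of budget per unit of stepsize. Each block therefore costs about $K$ to finish, whatever its scale. With a budget much smaller than $K^2$, half of the blocks remain unfinished. As soon as the gradient in $x$ becomes small, the gradients in those blocks switch on together.

**Remark (Larger stepsizes).** For any $L'\le L$, an $L'$-smooth loss is also $L$-smooth. The theorems therefore apply whenever $\eta_t\le\gamma_t/L'$, with $L'$ in place of $L$ in $\kappa$. Even stepsizes as large as $\kappa^{0.99}/L$ change the bound only by a constant factor for large $\kappa$.

The next proposition is included to certify tightness. It combines the geometric blocks of step decay (Ge et al., 2019) with a discrete form of a classical estimate for gradient flows (Brézis, 1973; Ambrosio et al., 2008).

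**Proposition 4.3 (Matching upper bound).** Fix $\eta_t\in(0,1/L]$ and $\sigma_t$ in advance. Suppose that, given the past, $g_t$ is unbiased with variance at most $v$. Put $h_t=1/L+\sum_{t<s<T}\eta_s$. On every instance, (1) satisfies

$$\mathbb E\|\nabla F(\theta_T)\|^2\le\frac{4D}S+2048\sum_{t<T}\frac{\eta_t^2(d\sigma_t^2+v)}{h_t^2}.$$

Let $\Lambda=\sum_{t<T}\eta_t/h_t$. Then $\Lambda\le2\log(1+LS)$, and the schedule

$$\sigma_t^2=\frac{\nu\Lambda}{d}\cdot\frac{h_t}{\eta_t} \tag{5}$$

satisfies (2) and has $\sum_t\eta_t^2d\sigma_t^2/h_t^2=\nu\Lambda^2$.

**Corollary 4.4 (The best noise for given stepsizes).** Suppose $16\nu\le LD\le G^2$ and $d\ge4\log_2\kappa$. Fix stepsizes $\eta_t\in(0,1/L]$ with $S\ge1/L$, and use full batches. Then

$$\inf_{\{\sigma_t\}}\ \sup_{\text{instances}}\ \min_{0\le t\le T}\mathbb E\|\nabla F(\theta_t)\|^2=\Theta\Big(\frac DS+\nu\log^2\kappa\Big).$$

The infimum is over noise schedules satisfying (2). It has this order whether they are fixed in advance or chosen on the fly.

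Under the $\rho$-zCDP calibration, the best root-mean-square gradient norm over all stepsizes and noise levels is thus

$$\Theta\Big(\frac{G\sqrt d}{n\sqrt\rho}\,\log\frac{LDn^2\rho}{G^2d}\Big).$$

**Remark (Quadratics are easier).** Let $F$ be a convex quadratic. Run full-batch ADP-SGD and set $\bar\theta=\sum_t\eta_t\theta_t/S$, in the manner of Polyak and Juditsky (1992). Then

$$S\nabla F(\bar\theta)=\theta_0-\theta_T-\sum_t\eta_t\sigma_tZ_t.$$

The last sum has mean square $\nu S^2$. If $y$ is the endpoint of the noiseless run, Lemma D.3 gives $\|y-\theta_0\|^2\le2SD$ and $\mathbb E\|\theta_T-y\|^2\le\nu S^2$. Hence $\mathbb E\|\nabla F(\bar\theta)\|^2\le6D/S+6\nu$. No quadratic could yield even one logarithm in Theorem 4.2.

## 5 Examples

The proofs for this section are in Appendix C.

### 5.1 Example 1: the ADP rule and polynomially decaying stepsizes

In our notation, the ADP rule is $\sigma_t^2=\nu S/(d\eta_t)$. Its privacy term in (3) is $L\nu S/2$. This term is attained on convex losses.

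**Proposition 5.1 (Lower bound for the ADP rule).** Suppose $\nu\le LD\le G^2$ and $d\ge16$. For any fixed stepsizes $\eta_t\in(0,1/L]$, the worst-case utility of the ADP rule is

$$\Omega\Big(\frac D{S+1/L}+L\min\{D,\nu S\}\Big),$$

and in particular it is $\Omega(\nu\sqrt\kappa)$.

Take $\eta_t=1/(L\sqrt{1+t})$ and $T\le\kappa^2$ in the setting of Corollary 4.4. The worst-case utilities are

$$\text{ADP rule: }\ \Omega\Big(\frac{LD}{\sqrt T}+\nu\sqrt T\Big),\qquad\text{best schedule: }\ \Theta\Big(\frac{LD}{\sqrt T}+\nu\log^2\kappa\Big).$$

The gain comes from the factor $h_t$ in (5), which lowers the noise as the remaining total stepsize shrinks.

### 5.2 Example 2: adaptive stepsizes

Wu et al. also study AdaGrad-type stepsizes $\eta_t=\eta/b_{t+1}$, where $b_{t+1}^2$ accumulates squared gradient norms. These are determined before $Z_t$ is drawn and are at most $\eta/b_0$. Theorem 4.1 applies with $L'=\min\{L,b_0/\eta\}$, however the noise is updated alongside them. Theorem 4.2 also covers versions in which $b_{t+1}$ uses the current noisy gradient.

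Stepsizes and batch sizes face the same limit without privacy.

**Proposition 5.2 (Non-private SGD).** Suppose $LD/\epsilon^2\ge64A^2$ and $d\ge4\log_2(LD/\epsilon^2)$. Let each gradient sample be $\nabla F(\theta)+\mathcal N(0,vI_d/d)$. There is a convex $L$-smooth $F$ with gap at most $D$ on which SGD needs

$$\Omega\Big(\frac v{\epsilon^2}\log^2\frac{LD}{\epsilon^2}\Big)$$

samples to visit a point with $\|\nabla F\|\le\epsilon$ with probability above $1/10$. This holds for all adaptively chosen batch sizes and stepsizes $\eta_t\le1/L$.

## 6 Related work

**Noise schedules.** Lee and Kifer (2018) adapt the per-step budget heuristically. Wu et al. (2021) and Hong et al. (2022) minimize upper bounds on utility, the latter under a Polyak–Łojasiewicz condition. Biccari and Song (2026) optimize a fixed schedule to track the noiseless endpoint. These works design schedules, and do not give worst-case lower bounds on the gradient norm over all of them.

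**Making gradients small.** Arora et al. (2023) prove that private algorithms incur gradient norm $\Omega(G\min\{1,\sqrt{d\log(1/\delta)}/(n\varepsilon)\})$ on convex losses. Recursive regularization, which changes the objective during the run, attains the optimal convex statistical rates up to logarithms (Allen-Zhu, 2018; Foster et al., 2019; Arora et al., 2023).

Foster et al. also prove an $\Omega(v\epsilon^{-2}\log(LD/\epsilon^2))$ oracle lower bound through noisy binary search. It covers more algorithms than Proposition 5.2, but has one logarithm fewer and uses a specially designed oracle. Drori and Shamir (2020) prove lower bounds for SGD with adaptive stepsizes on nonconvex functions. They also treat convex quadratics under further restrictions, and Proposition 5.1 is in that spirit.

**Logarithms in last-iterate bounds.** Harvey et al. (2019) show that standard stepsizes lose a logarithm in function value. Our construction shares their idea of using maxima to make errors in separate coordinates add up at the end. That logarithm disappears under a tuned schedule (Jain et al., 2019), although some loss remains when the horizon is unknown (Kornowski and Shamir, 2026). The loss proved here survives tuning, a known horizon and averaging.

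## 7 Conclusion and future work

On smooth convex losses, tuning the stepsizes and noise of DP-SGD brings the squared gradient norm to order $\nu\log^2\kappa$ and no lower. Tuning on the fly gains at most a constant factor in the worst case. In high dimension, so do momentum and averaging.

The lower bounds concern methods (1) and (4) under budget (2), and not all private algorithms. They do not cover coordinatewise preconditioning, changing clipping thresholds, or stepsizes near $\kappa/L$. We also leave open the sharp constant, and whether averaging with fixed weights helps in low dimension.

## Appendix A. The hard instance

Let $\chi(u)$ equal $0$ for $u\le0$, $u^2/2$ for $0\le u\le1$, and $u-1/2$ for $u\ge1$. Put $p=\lfloor d/(2K)\rfloor\ge8$ and $m=d-Kp\ge d/2$. For $x\in\mathbb R^m$ and $z_0,\dots,z_{K-1}\in\mathbb R^p$, define

$$q_k(x)=4^k\chi\big(2^{-k}\|x\|-1\big),$$

$$H(x,z)=\chi(\|x\|)+\sum_{k=0}^{K-1}\left[q_k(x)+4^k\chi\Big(\frac{\|z_k\|/\sqrt K-q_k(x)}{4^k}-1\Big)\right].$$

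Set $R_k=2\cdot4^k\sqrt K$, and call block $k$ *unfinished* if $\|z_k\|\ge R_k$. Set $U(x)=1/(1+\|x\|^2)$.

**Lemma A.1 (Properties of $H$).**

1. $H$ is convex, $\min H=0$, $\nabla H$ is $3K$-Lipschitz, and $\|\nabla H\|^2\le4^K+1$.
2. $\nabla_xH=cx$ and $\nabla_{z_k}H=c_kz_k$, for scalars $c,c_k\in[0,1]$ that depend on the point.
3. If at least $K/2$ blocks are unfinished, then $\|\nabla H\|^2\ge1/2$.
4. Reading terms with $c_k=0$ as zero,

$$\sum_kc_k\frac{R_k^2}{\|z_k\|^2}\le\frac{60}KU(x). \tag{6}$$

*Proof.* Write $r=\|x\|$ and

$$w_k=\chi'\big(4^{-k}(\|z_k\|/\sqrt K-q_k(x))-1\big)\in[0,1].$$

Since $1+\chi(y-1)\ge\max\{1,y/2\}$,

$$w_k>0\quad\Longrightarrow\quad\|z_k\|\ge4^k\sqrt K\max\{1,r/2^{k+1}\}. \tag{7}$$

*Part 2.* We have $\nabla_xH=\nabla\chi(\|x\|)+\sum_k(1-w_k)\nabla q_k$. Every term is a nonnegative multiple of $x$. The first has norm $\min\{r,1\}$, and $\|\nabla q_k\|$ is the length of $[0,r]\cap[2^k,2^{k+1}]$. Hence

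$$\min\{r,1\}\le\|\nabla_xH\|\le\min\{r,2^K\}, \tag{8}$$

which gives $c\in[0,1]$. Also $c_k=w_k/(\sqrt K\|z_k\|)$, taken to be zero when $w_k=0$. This is at most $1$ by (7).

*Part 1.* The map $(s,t)\mapsto s+4^k\chi(4^{-k}(t-s)-1)$ is convex and nondecreasing in each argument. Both $q_k$ and $\|z_k\|$ are convex, so $H$ is convex. Also $H\ge0=H(0)$. The gradient bound follows from (8) and $\|\nabla_{z_k}H\|^2\le1/K$.

The gradient is locally Lipschitz, because $w_k$ vanishes near $z_k=0$. It therefore suffices to bound the Hessian almost everywhere. The Hessian is a block-diagonal matrix plus $K$ rank-one terms.

- The $x$ block is $\nabla^2\chi(\|x\|)+\sum_k(1-w_k)\nabla^2q_k$. It is dominated by the Hessian of $\chi(\|x\|)+\sum_kq_k$. That function has radial derivative $\min\{r,2^K\}$, so its Hessian is at most $I$.
- The $z_k$ block is at most $c_kI\preceq I$.
- The $k$th rank-one term has norm at most $4^{-k}(\|\nabla q_k\|^2+1/K)\le2$.

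The total is at most $1+2K\le3K$.

*Part 3.* If $r\ge1$, use (8). If $r<1$, every $q_k(x)$ vanishes. Each unfinished block then has $w_k=1$ and contributes $1/K$ to $\|\nabla H\|^2$.

*Part 4.* By (7), the left side of (6) is at most $4\Sigma/K$, where

$$\Sigma=\sum_{k\ge0}\min\{4^{-k},\,8\cdot2^k/r^3\}.$$

Always $\Sigma\le4/3$. For $r>0$, the terms with $2^{k+1}\ge r$ sum to at most $16/(3r^2)$, and the others to at most $8/r^2$. Thus $(1+r^2)\Sigma\le44/3<15$. ∎

**Scaling.** Let $A\ge300$. Choose a point $u_0$ with $\|x\|=A$ and $\|z_k\|=AR_k/2$ for every $k$. Then

$$H(u_0)\le A2^K+A\sum_k4^k\le A4^K.$$

Set

$$a=\frac{K\sqrt\nu}A,\qquad\lambda=\frac L{8K},\qquad f_1(\theta)=\dots=f_n(\theta)=\frac{a^2}\lambda H\Big(u_0+\frac\lambda a(\theta-\theta_0)\Big).$$

Then $\nabla F=a\nabla H$, and $F$ is $L$-smooth. Since $K^3\le4^K$ and $16^K\le\kappa$,

$$F(\theta_0)-\min F\le\frac{8K^34^K\nu}{AL}\le D,\qquad\|\nabla F\|^2\le\frac{2K^24^K\nu}{A^2}\le G^2.$$

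So this is an instance, and $g_t=\nabla F(\theta_t)$ for every minibatch.

In the variable $u_0+\lambda(\theta-\theta_0)/a$, the algorithm runs on $H$ with stepsizes $\lambda\eta_t$ and noise levels $\sigma_t/a$. In B.1 and B.2, the symbols $\theta_t,\eta_t,\sigma_t$ denote these rescaled quantities. They satisfy

$$\eta_t\le\frac{\gamma_t}8\le\frac18,\qquad\sum_t\frac1{d\sigma_t^2}\le\frac{K^2}{A^2}, \tag{9}$$

with $\gamma_t=1$ for method (1). By Lemma A.1(3), both theorems follow once we show that at least $K/2$ blocks are unfinished at the points in question.

## Appendix B. Proofs for Section 4

### B.1 Proof for Theorem 4.1

Write $\theta_t=(x_t,(z_{k,t})_k)$. Let $\mathbb E_t$ condition on everything determined before $Z_t$ is drawn, including $\eta_t$ and $\sigma_t$.

*Step One: keeping $x$ small uses budget.* By Lemma A.1(2) and Lemma D.1,

$$\mathbb E_tU(x_{t+1})\le(1-4\eta_t)U(x_t)+\frac{64}{d\sigma_t^2}. \tag{10}$$

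*Step Two: finishing blocks requires small $x$.* Define

$$\psi_k(z)=\min\{1,R_k^2/\|z\|^2\},\qquad\Psi_t=\sum_k\psi_k(z_{k,t}).$$

In dimension $p\ge4$, the function $\|z\|^{-2}$ is superharmonic, and hence so is $\psi_k$. Adding isotropic Gaussian noise therefore does not increase the expectation of $\psi_k$.

For $0\le\beta\le1/8$,

$$\psi_k((1-\beta)z)\le(1-\beta)^{-2}\psi_k(z)\le\psi_k(z)+4\beta R_k^2/\|z\|^2.$$

Take $\beta=\eta_tc_k$, sum over $k$, and apply (6). This gives

$$\mathbb E_t\Psi_{t+1}\le\Psi_t+\frac{240}K\eta_tU(x_t). \tag{11}$$

*Step Three: a supermartingale.* By (9), (10) and (11), the process

$$M_t=\Psi_t+\frac{60}K\left[U(x_t)+64\Big(\frac{K^2}{A^2}-\sum_{s<t}\frac1{d\sigma_s^2}\Big)\right],$$

held constant after the run stops, is a nonnegative supermartingale. Initially,

$$M_0\le\frac{4K}{A^2}+\frac{60(1+64K^2)}{KA^2}\le\frac{3904K}{A^2}.$$

If fewer than $K/2$ blocks are unfinished at time $t$, then $M_t\ge\Psi_t>K/2$. By the maximal inequality for nonnegative supermartingales, this ever happens with probability at most $7808/A^2<1/10$. ∎

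### B.2 Proof for Theorem 4.2

*Step One: the noise vectors are nearly orthogonal.* Fix one of the $K+1$ blocks $x,z_0,\dots,z_{K-1}$. Its dimension $p'$ is at least $300(T+K)$. Let $W$ be the $p'\times(T+1)$ matrix whose first column is the unit direction of $u_0$ in this block. Its other columns are the restrictions of $-Z_t/\sqrt{p'}$ to the block, for $t<T$.

The singular values of a $p'\times N$ standard Gaussian matrix, with $N\le p'$, lie within $\sqrt N+u$ of $\sqrt{p'}$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). Take $N=T+1$ and $u=\sqrt{p'}/6$. After dividing by $\sqrt{p'}$, the singular values lie in $[2/3,4/3]$.

Normalizing the first column multiplies it by a factor in $[3/4,3/2]$. By rotation invariance, the singular values of the resulting matrix have the same law as those of $W$. Hence, outside an event of probability at most $2(K+1)e^{-4(K+1)}<1/10$, every block satisfies

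$$\tfrac12\|\xi\|\le\|W\xi\|\le2\|\xi\|\qquad\text{for all }\xi\in\mathbb R^{T+1}. \tag{12}$$

This event does not involve the schedule. The rest of the proof is deterministic.

*Step Two: passing to coefficients.* By Lemma A.1(2), the restrictions of $\theta_t$ and $\tilde\theta_t$ to a block equal $W\xi_t$ and $W\tilde\xi_t$, where the coefficients follow the recursion of Lemma D.2 with $s_t=\sqrt{p'}\eta_t\sigma_t$.

For the $x$ block, $\beta_t=\eta_tc(\theta_t)$ and $R=A$. Lemma D.2(2), together with (9) and (12), gives

$$\sum_{t<T}\eta_tU(x_t)\le C\Big(\frac1{A^2}+\sum_{t<T}\frac1{m\sigma_t^2}\Big)\le\frac{CK^2}{A^2}. \tag{13}$$

*Step Three: averages leave blocks unfinished.* For block $z_k$, we have $\beta_t=\eta_tc_k(\theta_t)$ and $R=AR_k/2$. Let $(\bar x,(\bar z_k)_k)$ be any convex combination of the iterates. Lemma D.2(1) and (12), followed by (6) and (13), give

$$\sum_k\frac{R_k^2}{\|\bar z_k\|^2}\le C\Big(\frac K{A^2}+\sum_{t<T}\eta_t\sum_kc_k(\theta_t)\frac{R_k^2}{\|z_{k,t}\|^2}\Big)\le\frac{CK}{A^2}.$$

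The constant $C$ does not depend on $A$. Choose $A$ so that the right side is at most $K/2$. Every block with $\|\bar z_k\|<R_k$ contributes more than $1$ to the left side. So at least $K/2$ blocks are unfinished. ∎

### B.3 Proof for Proposition 4.3

Rescale so that $L=1$. Let $J\ge2$ be the least integer with $S<2^{J+1}$. Put $t_J=0$ and $t_1=T$. For $2\le j<J$, let $t_j$ be the first $t$ with $\sum_{s\ge t}\eta_s\le2^j$. That sum exceeds $2^j-1$.

Let $B_j=[t_j,t_{j-1})$ and $\ell_j=\sum_{t\in B_j}\eta_t$. Then

$$\ell_J\ge S/2,\qquad\ell_j\ge2^{j-2}\ \ (j<J),\qquad h_t\le2^{j+2}\ \ (t\in B_j).$$

Let $y_j$ be the result of running noiseless gradient descent through $B_j$, starting at $\theta_{t_j}$. By Lemma D.3(3),

$$\mathbb E\|\theta_{t_{j-1}}-y_j\|^2\le V_j:=\sum_{t\in B_j}\eta_t^2(d\sigma_t^2+v).$$

Lemma D.3(1) gives $\|\nabla F(y_J)\|^2\le2D/S$. For $3\le j\le J$, Lemma D.3(2) on $B_{j-1}$ with $u=y_j$ gives

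$$\mathbb E\|\nabla F(y_{j-1})\|^2\le\mathbb E\|\nabla F(y_j)\|^2+V_j/\ell_{j-1}^2.$$

Smoothness gives $\mathbb E\|\nabla F(\theta_T)\|^2\le2\mathbb E\|\nabla F(y_2)\|^2+2V_2$. We have $h_t\le32\ell_{j-1}$ on $B_j$ for $j\ge3$, and $h_t\le16$ on $B_2$. Chaining these inequalities proves the main bound.

Finally, $\eta_t/h_t\le1$, so $\eta_t/h_t\le2\log(1+\eta_t/h_t)$. These logarithms telescope to $\log(1+S)$. The claims about (5) follow by substitution. ∎

### B.4 Proof for Corollary 4.4

For the upper bound, take the shortest prefix whose total stepsize $S'$ is at least $\min\{S,D/\nu\}$. Apply (5) to this prefix with $2\nu$ in place of $\nu$, and spend the other half of the budget on any remaining steps. Since $D/S'\le D/S+\nu$ and $LS'\le\kappa+1$, Proposition 4.3 gives the claim.

For the lower bound, Theorem 4.1 gives the term $\nu\log^2\kappa$. For the other term, put

$$b^2=\frac D{400(S+1/L)},\qquad R=20b(S+1/L),\qquad f_i(\theta)=\frac{b^2}L\chi\Big(\frac{L\|\theta\|}b\Big),$$

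and choose the origin so that $\|\theta_0\|=20R$. This is an instance when $LD\le G^2$. Outside the ball of radius $R$, its gradient norm is $b$.

The function $\psi(\theta)=\min\{1,R/\|\theta\|\}$ is superharmonic and $1/R$-Lipschitz. Thus $\psi(\theta_t)+(b/R)\sum_{s\ge t}\eta_s$ is a nonnegative supermartingale with initial value at most $1/10$. The iterates enter the ball with probability at most $1/10$, so

$$\min_t\mathbb E\|\nabla F(\theta_t)\|^2\ge\frac9{10}\cdot\frac D{400(S+1/L)}. \tag{14}$$

The larger of the two lower bounds is at least half their sum. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof for Proposition 5.1

The first term is (14), whose proof holds for every $S$.

For the second, apply the change of variables of Appendix A to the function $\chi(\|x\|)$ on $\mathbb R^d$, with

$$\|u_0\|=2,\qquad\lambda=L/8,\qquad a^2=\lambda\min\{D,\nu S\}/64.$$

This gives an instance. In rescaled units, the ADP rule satisfies $64/(d\sigma_t^2)\le\eta_t$. Lemma D.1 therefore gives

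$$\mathbb EU(x_{t+1})\le(1-4\eta_t)\mathbb EU(x_t)+\eta_t.$$

Since $U(x_0)=1/5$, we have $\mathbb EU(x_t)\le1/4$ for all $t$. Markov's inequality gives $\Pr(\|x_t\|\le1)\le1/2$. Hence $\mathbb E\|\nabla F(\theta_t)\|^2\ge a^2/2$, which is the second term.

If $S\le1/L$ or $\nu S\ge D$, one of the two terms is $\Omega(LD)$. Otherwise their product is $\Omega(LD\nu)$. In both cases their sum is $\Omega(\sqrt{LD\nu})=\Omega(\nu\sqrt\kappa)$. ∎

### C.2 Proof for Proposition 5.2

Take $G^2=LD$, $K=\lfloor\log_{16}(LD/(4A^2\epsilon^2))\rfloor$ and $\nu=4A^2\epsilon^2/K^2$. Then $K\ge1$, $16^K\le\kappa$ and $d\ge16K$.

A batch of $n_t$ samples has $d\sigma_t^2=v/n_t$. Any run that uses at most $v/\nu=vK^2/(4A^2\epsilon^2)$ samples therefore satisfies (2). By Theorem 4.1, with probability at least $9/10$ all its iterates have $\|\nabla F\|^2\ge2\epsilon^2$. ∎

## Appendix D. Technical lemmas

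**Lemma D.1 (One noisy step).** For $N,s>0$ and $0<\eta\le1/8$,

$$\frac1{(1-4\eta)N+s^2}\le\frac{1-4\eta}N+\frac{16\eta^2}{s^2}. \tag{15}$$

Moreover, let $d\ge16$, $m\ge d/2$, $x\in\mathbb R^m$, $c\in[0,1]$ and $Z\sim\mathcal N(0,I_m)$. Then

$$\mathbb EU\big((1-\eta c)x-\eta\sigma Z\big)\le(1-4\eta)U(x)+\frac{64}{d\sigma^2}.$$

*Proof.* By Cauchy–Schwarz, $1/(P+Q)\le(1-\beta)^2/P+\beta^2/Q$ for $P,Q>0$. Taking $P=(1-4\eta)N$, $Q=s^2$ and $\beta=4\eta$ gives (15).

Let $\phi(y,\tau)=1/(1+\|y\|^2+(m-4)\tau)$. Then

$$\tfrac12\Delta_y\phi=-m\phi^2+4\|y\|^2\phi^3\le-(m-4)\phi^2=\partial_\tau\phi.$$

So $\tau\mapsto\mathbb E\phi(y+\sqrt{\eta^2\sigma^2-\tau}\,Z,\tau)$ is nondecreasing on $[0,\eta^2\sigma^2]$. Comparing its endpoints gives

$$\mathbb EU(y-\eta\sigma Z)\le\frac1{1+\|y\|^2+(m-4)\eta^2\sigma^2}.$$

For $y=(1-\eta c)x$, we have $1+\|y\|^2\ge(1-4\eta)(1+\|x\|^2)$. Apply (15) and use $m-4\ge d/4$. ∎

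**Lemma D.2 (Coefficients under momentum).** Let $e_0,\dots,e_T$ be the standard basis of $\mathbb R^{T+1}$. Suppose $R,s_t,\eta_t>0$ and $0\le\beta_t\le\eta_t\le\gamma_t/8\le1/8$. Let $\xi_0=\tilde\xi_0=Re_0$ and

$$\tilde\xi_{t+1}=\tilde\xi_t-\beta_t\xi_t+s_te_{t+1},\qquad\xi_{t+1}=(1-\gamma_t)\xi_t+\gamma_t\tilde\xi_{t+1}.$$

1. Every $\bar\xi\in\operatorname{conv}\{\xi_0,\dots,\xi_T\}$ satisfies $\|\bar\xi\|^{-2}\le C\big(R^{-2}+\sum_{t<T}\beta_t\|\xi_t\|^{-2}\big)$.
2. $\sum_{t<T}\eta_tU(\xi_t)\le C\big(R^{-2}+\sum_{t<T}\eta_t^2/s_t^2\big)$.

*Proof.* We first show by induction that $0\le\xi_t\le2\tilde\xi_t$. If this holds at time $t$, then

$$\tilde\xi_{t+1}\ge(1-2\beta_t)\tilde\xi_t+s_te_{t+1}\ge0. \tag{16}$$

Hence $\xi_{t+1}\ge0$, and

$$2\tilde\xi_{t+1}-\xi_{t+1}=(2-\gamma_t)\tilde\xi_{t+1}-(1-\gamma_t)\xi_t\ge(\gamma_t-4\beta_t)\tilde\xi_t\ge0.$$

Since $1-2\beta\ge e^{-3\beta}$ on $[0,1/8]$, inequality (16) also gives

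$$\tilde\xi_t\ge\exp\Big(-3\sum_{u\le j<t}\beta_j\Big)\tilde\xi_u\qquad(u\le t). \tag{17}$$

Each $\xi_t$ is a convex combination of $\tilde\xi_0,\dots,\tilde\xi_t$. In particular, it is nonzero.

*Part 1.* Partition $\{0,\dots,T\}$ into epochs $I_i=\{t:i\le\sum_{j<t}\beta_j<i+1\}$, and let $t_i=\min I_i$. The sum of $\beta_t$ over the steps of an epoch is at most $9/8$. Except in the last epoch, it is at least $7/8$.

Write $\bar\xi$ as a convex combination of the $\tilde\xi_t$, with total weight $\omega_i$ on $I_i$. By (17), $\bar\xi\ge e^{-3}\sum_i\omega_i\tilde\xi_{t_i}$. These vectors are nonnegative, so their inner products are too. Using this and Cauchy–Schwarz,

$$\|\bar\xi\|^2\ge e^{-6}\sum_i\omega_i^2\|\tilde\xi_{t_i}\|^2\ge e^{-6}\Big(\sum_i\|\tilde\xi_{t_i}\|^{-2}\Big)^{-1}.$$

The term $i=0$ of the last sum is $R^{-2}$. For $i\ge1$ and $t\in I_{i-1}$, we have $\tilde\xi_{t_i}\ge e^{-6}\tilde\xi_t\ge e^{-6}\xi_t/2$. Averaging over $I_{i-1}$ with weights $\beta_t$ gives

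$$\|\tilde\xi_{t_i}\|^{-2}\le C\sum_{t\in I_{i-1}}\beta_t\|\xi_t\|^{-2}.$$

Summing over $i$ proves Part 1.

*Part 2.* The vector $e_{t+1}$ is orthogonal to $\tilde\xi_t$. So (16) gives

$$1+\|\tilde\xi_{t+1}\|^2\ge(1-4\eta_t)(1+\|\tilde\xi_t\|^2)+s_t^2.$$

Applying (15) and telescoping,

$$4\sum_{t<T}\eta_tU(\tilde\xi_t)\le R^{-2}+16\sum_{t<T}\eta_t^2/s_t^2. \tag{18}$$

Now form the epochs with $\eta_j$ in place of $\beta_j$. In the first two epochs, (17) gives $\xi_t\ge e^{-6}Re_0$. They contribute at most $CR^{-2}$ to $\sum_t\eta_tU(\xi_t)$.

For $i\ge2$, take $t\in I_i$ and $u\in I_{i-2}$, so that $1<\sum_{u\le j<t}\eta_j<3$. The vector $\xi_t$ is a convex combination of $\xi_u$ and $\tilde\xi_{u+1},\dots,\tilde\xi_t$. The weight on $\xi_u$ is $\prod_{u\le j<t}(1-\gamma_j)\le e^{-8}$. By (17), $\xi_t\ge e^{-9}\tilde\xi_u/2$, and hence $U(\xi_t)\le CU(\tilde\xi_u)$. It follows that

$$\sum_{t\in I_i,\ t<T}\eta_tU(\xi_t)\le C\sum_{u\in I_{i-2}}\eta_uU(\tilde\xi_u).$$

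Sum over $i$ and apply (18). ∎

**Lemma D.3 (Gradient descent).** Let $F$ be convex and $L$-smooth. Let $y_{t+1}=y_t-\eta_t\nabla_t$, where $\nabla_t=\nabla F(y_t)$ and $0<\eta_t\le1/L$. Put $S_t=\sum_{s<t}\eta_s$.

1. $\|\nabla_{t+1}\|\le\|\nabla_t\|$ and $F(y_t)-F(y_{t+1})\ge\frac{\eta_t}2(\|\nabla_t\|^2+\|\nabla_{t+1}\|^2)$.
2. For every $u$ and $t\ge1$, $\|\nabla_t\|^2\le\|\nabla F(u)\|^2+\|y_0-u\|^2/S_t^2$.
3. In the setting of Proposition 4.3, if $\theta_0=y_0$, then $\mathbb E\|\theta_t-y_t\|^2\le\sum_{s<t}\eta_s^2(d\sigma_s^2+v)$.

*Proof.* We use the standard inequality (Nesterov, 2004, Theorem 2.1.5)

$$F(y)\ge F(y')+\langle\nabla F(y'),y-y'\rangle+\frac1{2L}\|\nabla F(y)-\nabla F(y')\|^2.$$

Taking $(y,y')=(y_t,y_{t+1})$ and using $1/L\ge\eta_t$ gives the second claim of Part 1. Adding the inequality for the reversed pair gives $\langle\nabla_t-\nabla_{t+1},\nabla_t\rangle\ge\|\nabla_t-\nabla_{t+1}\|^2$. This says $\|\nabla_{t+1}\|^2\le\langle\nabla_t,\nabla_{t+1}\rangle$, and the first claim follows.

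For Part 2, define

$$\Phi_t=\tfrac12\|y_t-u\|^2+S_t(F(y_t)-F(u))+\tfrac12S_t^2\|\nabla_t\|^2.$$

By convexity, the first term changes in one step by at most $-\eta_t(F(y_t)-F(u))+\frac12\eta_t^2\|\nabla_t\|^2$. Combining this with Part 1 gives

$$\Phi_{t+1}-\Phi_t\le\tfrac12S_tS_{t+1}(\|\nabla_{t+1}\|^2-\|\nabla_t\|^2)\le0.$$

So $\Phi_t\le\frac12\|y_0-u\|^2$. By convexity and completing the square, the first two terms of $\Phi_t$ sum to at least $-\frac12S_t^2\|\nabla F(u)\|^2$. This proves Part 2.

For Part 3, the standard inequality implies that $y\mapsto y-\eta_t\nabla F(y)$ is nonexpansive. The error $g_t+\sigma_tZ_t-\nabla F(\theta_t)$ has conditional mean zero and mean square at most $d\sigma_t^2+v$. Expanding the square and using induction completes the proof. ∎
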